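# Misspecified Distribution Regression with Small Bags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel distribution regression, where each of $n$ labeled distributions is seen through a bag of $N$ samples, and the regression function may lie outside the reproducing kernel Hilbert space (RKHS). We address three questions: (1) the best possible rate in $n$ and $N$; (2) the smallest bag size that matches exact observation of the distributions; (3) how to tune an estimator when the validation data are also bags. We propose Restarted Split-Bag Ridge (RSR) and prove an oracle inequality with leading constant one that assumes nothing about the regression function. With eigenvalue decay $j^{-b}$ and source exponent $c\le1$, the minimax excess risk for the set kernel is, up to constants,
$$n^{-\frac{bc}{bc+1}}+(nN)^{-\frac{c}{c+1}}+(nN)^{-\frac{bc}{b+1}}+(nN^2)^{-\frac c2}.$$
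The last two terms matter only under misspecification. The same rate holds for the Gaussian kernel on mean embeddings when $N\ge2\log n$. For the set kernel, we also give a validation procedure that adapts to $b$ and $c$ up to logarithmic factors.

## 1 Introduction

Regression on probability distributions arises in multiple-instance learning (Gärtner et al., 2002), ecological inference (Flaxman et al., 2015) and the learning of statistical functionals (Póczos et al., 2013). Pairs $(x_i,y_i)$, $i\in[n]$, are drawn independently, where $x_i$ is a distribution and $y_i$ is a label. The learner sees $y_i$ and a bag of $N$ draws from $x_i$.

The standard method runs kernel ridge regression on the empirical mean embeddings of the bags. Szabó et al. (2016) asked for the exact trade-off between accuracy and bag size. They studied a well-specified setting, where the regression function belongs to the RKHS, and a misspecified setting, where it does not. We focus on the second. For the set kernel and the Gaussian kernel, its minimax rate has, to our knowledge, remained unknown.

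Misspecification creates three difficulties. First, good approximations of the target have a large norm $B$. They amplify the sampling noise of a bag to variance $B^2/N$, which can exceed the variance of the label. Second, the best ridge parameter can be far below $1/n$, where empirical and population covariance operators need not be comparable. Third, the natural bias correction makes the empirical loss nonconvex, and it does not apply to the clipped predictors that are used at such small ridge parameters.

| | Excess risk | Bag size | Bag size proved optimal |
|---|---|---|---|
| Szabó et al. (2016) | $n^{-\frac{2c}{c+4}}$ | $n^{\frac{2(c+2)}{c+4}}\log n$ | |
| Implied by Cesa-Bianchi et al. (2011) | $n^{-\frac c2}$ | $2$ | |
| Jun et al. (2019), up to logarithms | $n^{-\frac{bc}{bc+1}}$ | $\infty$ | |
| **Ours**, no eigenvalue assumption | $n^{-\frac c{c+1}}$ | $n^{\frac{1-c}{1+c}}$ | ✓ |
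| **Ours** | $n^{-\frac{bc}{bc+1}}$ | $n^{\frac{b-\min\{1,bc\}}{bc+1}}$ | ✓ |

*Table 1: Guarantees for the set kernel with source exponent $c<1$. Theorem 11 gives the minimax rate at every bag size $N\ge 2$.*

Our estimator, *Restarted Split-Bag Ridge (RSR)*, multiplies the residuals of the two halves of each bag and adds a Tikhonov penalty. It processes the bags in order and restarts when the objective loses too much curvature. We show that the increments of the optimal value control the risk of the clipped predictor, and that the expected number of restarts is at most one.

Our contributions are (a) the minimax excess risk against an RKHS ball of any radius $B\ge1$, with no assumption on the regression function, (b) the minimax rate and optimal bag size under misspecification, and (c) a model selection procedure that uses only bags. The bounds in (a) and (b) match up to constants.

## 2 Related Works

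**Distribution regression.** With exactly observed inputs, the optimal well-specified rate is $n^{-bc/(bc+1)}$ (Caponnetto and De Vito, 2007). Szabó et al. (2016), Fang et al. (2020) and Bachoc et al. (2023) give successively smaller bag sizes that suffice for it. Upper bounds outside the RKHS appear in Szabó et al. (2016), Yu and Ho (2020) and Mücke (2021). These works plug in empirical embeddings, need $N\to\infty$, and do not give minimax lower bounds in $N$. For the related problem of discretely observed curves, Yan and Yao (2026) obtain sharp sampling thresholds in a functional linear model.

**Noisy covariates.** Correcting least squares with replicated measurements is classical (Fuller, 1987). Loh and Wainwright (2012) minimize a nonconvex corrected loss under a norm constraint. Cesa-Bianchi et al. (2011) run gradient descent with two noisy copies of each input. For the set kernel this gives excess risk $O(B^2/\sqrt n)$, which is our rate at $N=2$, but the bound does not improve with $N$ or $b$. They also estimate kernel feature maps from independent copies, as we do in Section 9. In Lemma 6 we absorb a first-stage error into the curvature of a Tikhonov penalty, a step also used by Li et al. (2024) for instrumental variables.

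**Online least squares.** Log-determinant regret bounds go back to Vovk (2001) and Azoury and Warmuth (2001). Using an identity of Zhdanov and Kalnishkan (2013), Jun et al. (2019) show that clipped ridge regression on a random prefix of the data attains the optimal exponent under misspecification. We take clipping and the random prefix from their work. Their analysis needs exact features and a positive semidefinite Gram matrix, and we have neither.

## 3 Notations

Let $k$ be a measurable kernel on a space $\Omega$ with $k(u,u)\le1$ and separable RKHS $\mathcal H$. The mean embedding of a distribution $x$ on $\Omega$ is $\mu_x=\int k(u,\cdot)\,dx(u)$. We write $a\otimes a'$ for the operator $u\mapsto\langle a',u\rangle a$, and $\|u\|_G^2=\langle u,Gu\rangle$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

On positive trace-class operators, $D\mapsto\log\det(I+D)$ is increasing and concave, and
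$$\log\det(I+D+D')\le\log\det(I+D)+\operatorname{tr}D'.$$
The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants that depend only on the exponents $b$ and $c$ defined below.

## 4 Problem Statement and Preliminaries

Let $(x,y)\sim\rho$ with $|y|\le1$. Given $(x,y)$, a bag consists of $N\ge2$ independent draws from $x$. We observe $n$ independent labeled bags. As in Szabó et al. (2016), the risk of a predictor is $R(f)=\mathbb E(y-f(x))^2$.

Until Section 9 we use the set kernel, whose feature vector is $\phi=\mu_x$. We write $R(w)=\mathbb E(y-\langle w,\phi\rangle)^2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $T=\mathbb E\,\phi\otimes\phi$, and put
$$\Gamma(\lambda)=\log\det(I+T/\lambda).$$

**Assumption 1 (Eigenvalue decay).** For some $b\ge1$, we have $\sigma_j\le j^{-b}$ for all $j$.

For $b=1$ this always holds, since $\operatorname{tr}T\le1$. The assumption implies
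$$\Gamma(\lambda)\le C\lambda^{-1/b}.\tag{1}$$
For $b=1$, use $\Gamma(\lambda)\le\operatorname{tr}T/\lambda$. For $b>1$, compare with $\int_0^\infty\log(1+t^{-b}/\lambda)\,dt$.

The next assumption is used only for lower bounds.

**Assumption 2 (Rich base kernel).** For every $J$ there are $J$ points of $\Omega$ whose Gram matrix under $k$ is $\succeq I/2$.

The Gaussian, Laplace and Matérn kernels on $\mathbb R^d$ satisfy it, as one sees by taking distant points.

Let $m=\lfloor N/2\rfloor$. Let $\phi'=\phi+\xi'$ and $\phi''=\phi+\xi''$ be the empirical embeddings of two disjoint sets of $m$ points in a bag.

**Lemma 3 (Two replicates).** With $v=6/N$,
$$\text{given }(x,y),\ \ \xi',\xi''\text{ are independent and centered, and }\ \mathbb E\|\xi'\|^4,\ \mathbb E\|\xi''\|^4\le v^2.\tag{2}$$

*Proof.* The vector $m\xi'$ is a sum of $m$ independent centered vectors of norm at most $2$ and second moment at most $1$. Expanding gives $\mathbb E\|m\xi'\|^4\le4m+3m(m-1)\le4m^2$. Finally, $2/m\le6/N$. ∎

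## 5 Restarted Split-Bag Ridge

Put $p=(\phi'+\phi'')/2$ and $q=(\phi'-\phi'')/2$. The split-bag loss is
$$\ell(w)=(y-\langle w,\phi'\rangle)(y-\langle w,\phi''\rangle)=(y-\langle w,p\rangle)^2-\langle w,q\rangle^2 .$$
By (2), $\mathbb E\,\ell(w)=R(w)$. The loss is not convex, so the algorithm monitors the curvature of its objective.

> **Algorithm 1: Restarted Split-Bag Ridge (RSR)**
>
> **Input:** $n$ labeled bags, radius $B$, ridge parameter $\lambda$. Set $\kappa=n\lambda$ and $E=\varnothing$.
>
> **For** $t=1,\dots,n$:
> 1. Let $w_t=\arg\min_{\|w\|\le B}\ \kappa\|w\|^2+\sum_{i\in E}\ell_i(w)$.
> 2. Add $t$ to $E$.
> 3. Unless $\kappa I+\sum_{i\in E}(p_i\otimes p_i-q_i\otimes q_i)\succeq\frac\kappa2I$, reset $E=\varnothing$.
>
> **Output:** $\hat w=w_t$ for a uniformly random $t\in[n]$, and $\hat f(x)=\operatorname{clip}\langle\hat w,\mu_x\rangle$.

We call the rounds between consecutive resets an *epoch*.

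**Remark 4 (Computation).** Step 3 ensures that every problem in Step 1 is strongly convex. Both steps take place in the span of at most $2n$ empirical embeddings and need only evaluations of $k$. The resets do not depend on $w_t$, so Step 1 needs to be solved only at the output index.

## 6 Finite Sample Guarantees

Our main upper bound uses only $|y|\le1$, $\mathbb E\|\phi\|^2<\infty$ and (2). It therefore applies to any Hilbert-space covariate observed through two noisy replicates.

**Theorem 5 (Oracle inequality for RSR).** Suppose (2) holds and
$$n\lambda\ge32v\big(\Gamma(\lambda)+\sqrt n\big).\tag{3}$$
Then for every $\|w\|\le B$, every $A>0$, and a fresh pair $(x,y)$,
$$\mathbb E\min\{(y-\langle\hat w,\phi\rangle)^2,A^2\}\le R(w)+2\lambda\|w\|^2+\frac{150}{n}\underbrace{(A^2+vB^2)}_{\text{(i)}}\underbrace{\Big(\Gamma(\lambda)+\frac v\lambda\Big)}_{\text{(ii)}}.$$
For $A=2$, the left side is at least $\mathbb ER(\hat f)$.

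**Sketch of the proof.** The first lemma bounds the truncated loss at the unobserved feature by the increase in the optimal value of the observed objective.

**Lemma 6 (One step).** Fix $G\succeq\frac\kappa2I$ and $\|w_0\|\le B$, and let $D=\inf_{\|w\|\le B}\{\|w-w_0\|_G^2+\ell(w)\}$. Then
$$\mathbb E\min\{(y-\langle w_0,\phi\rangle)^2,A^2\}\le\mathbb ED+(A^2+vB^2)\Big(24\,\mathbb E\log(1+\|p\|^2_{G^{-1}})+\frac{52v}\kappa\Big).$$

For an epoch $t_0,\dots,t_1$, write $G_t=\kappa I+\sum_{i=t_0}^t(p_i\otimes p_i-q_i\otimes q_i)$. These operators are not monotone in $t$, but the logarithmic terms can still be summed.

**Lemma 7 (Sum of leverages).** In every epoch,
$$\sum_{t=t_0}^{t_1}\log\big(1+\|p_t\|^2_{G_{t-1}^{-1}}\big)\le\log\det\Big(I+\frac1\kappa\sum_{t=t_0}^{t_1}p_t\otimes p_t\Big)+\frac2\kappa\sum_{t=t_0}^{t_1}\|q_t\|^2 .$$

**Lemma 8 (Few restarts).** Under (3), the expected number of epochs is at most $2$.

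Summing Lemma 6 over the rounds and applying Lemmas 7 and 8 gives the theorem. The full proof is in Appendix A.

Factor (i) is an effective noise variance, and factor (ii) is an effective dimension. Finite bags increase both. All four terms of their product are necessary, as the next theorem shows.

**Theorem 9 (Minimax excess risk against a ball).** Suppose Assumption 2 holds. Let $B\ge1$ and $\nu=1+B^2/N$. Then
$$\inf_{\hat f}\sup_\rho\Big[\mathbb ER(\hat f)-\min_{\|w\|\le B}R(w)\Big]\asymp\min\Big\{1,\ B^{\frac2{b+1}}\Big(\frac\nu n\Big)^{\frac b{b+1}}+B\sqrt{\frac\nu{nN}}\Big\},$$
where the infimum is over all estimators and the supremum is over all $\rho$ satisfying Assumption 1. RSR attains the upper bound without Assumption 2.

With $b=1$ there is no assumption on $\rho$ beyond bounded labels, and the rate is
$$\min\Big\{1,\ \frac B{\sqrt n}+\frac{B^2}{\sqrt{nN}}\Big\}.$$
Thus, in the nontrivial range, bags of size $B^2$ are necessary and sufficient to match exact observation.

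## 7 Misspecified Setting

We now let the radius grow with the data. Let $\mathcal I:\mathcal H\to L_2(\rho_x)$ map $w$ to $\langle w,\phi\rangle$, and let $\mathcal L=\mathcal I\mathcal I^*$. Let $f_{\mathcal H}$ be the projection of $f_*(x)=\mathbb E[y\mid x]$ onto the closure of the range of $\mathcal I$. Then $R(f_{\mathcal H})=\inf_wR(w)$.

**Assumption 10 (Source condition).** For some $c\in(0,1]$, we have $f_{\mathcal H}=\mathcal L^{c/2}g$ with $\|g\|_{L_2}\le1$.

For $c<1$, the function $f_{\mathcal H}$ need not belong to the RKHS. We also allow $f_*\ne f_{\mathcal H}$.

**Theorem 11 (Minimax rate under misspecification).** Suppose Assumption 2 holds. Over all $\rho$ satisfying Assumptions 1 and 10, and for all $n\ge1$ and $N\ge2$,
$$\inf_{\hat f}\sup_\rho\big[\mathbb ER(\hat f)-R(f_{\mathcal H})\big]\asymp\varepsilon_{n,N}:=\underbrace{n^{-\frac{bc}{bc+1}}}_{\text{(b1)}}+\underbrace{(nN)^{-\frac c{c+1}}}_{\text{(b2)}}+\underbrace{(nN)^{-\frac{bc}{b+1}}}_{\text{(b3)}}+\underbrace{(nN^2)^{-\frac c2}}_{\text{(b4)}}.$$
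RSR attains the upper bound without Assumption 2. In particular, the one-stage rate (b1) is attainable if and only if
$$N\gtrsim n^{\frac{b-\min\{1,bc\}}{bc+1}}.$$

Term (b1) is the cost of label noise. Term (b2) is the cost of detecting a correlation between the label and a weak, noisy feature. Terms (b3) and (b4) are costs of learning the law of the hidden inputs. In (b3), the learner must find how one noisy feature depends on many others. In (b4), it must separate the variance of that feature from sampling noise.

At $c=1$, the last two terms are dominated by (b2). For $c<1$ they can determine the rate. Bounded bags give $n^{-c/2}$ for every $b$, so eigenvalue decay does not help them. When $bc<1$, term (b3) determines the optimal bag size.

## 8 Model Selection

The tuning in Theorem 11 depends on $b$ and $c$. Ordinary validation is biased, because the validation embeddings are also noisy. The split-bag loss removes this bias, but it measures the risk of the unclipped predictor, which Theorem 5 does not control. We therefore truncate the two parts of that loss just above the noise level.

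> **Algorithm 2: Model Selection for RSR**
>
> **Input:** $n$ training bags and $n$ validation bags.
> 1. Run RSR on the training bags for all $(\lambda,B)=(2^{-i},2^j)$ with integers $0\le i,j\le\log^2n$.
> 2. For a candidate $w$ trained with radius $B$, let $A=32\big(1+B\sqrt{(\log n)/N}\big)$ and
> $$\Lambda(w)=\min\{(y-\langle w,p\rangle)^2,A^2\}-\min\{\langle w,q\rangle^2,A^2\},$$
> $$\operatorname{pen}(w)=C_0\Big(\frac{A^2\log n}n+AB\sqrt{\frac{\log n}{nN}}\Big).$$
> 3. Select the candidate that minimizes the validation mean of $\Lambda(w)$ plus $2\operatorname{pen}(w)$.
>
> **Output:** its clipped predictor $\hat f$.

**Theorem 12 (Model selection rate).** Let $C_0$ be a sufficiently large universal constant and let $n\ge2$. If Assumptions 1 and 10 hold and $f_*=f_{\mathcal H}$, then Algorithm 2 satisfies
$$\mathbb ER(\hat f)-R(f_*)=O(\varepsilon_{n,N}\log^2n).$$

## 9 Extension to the Gaussian Kernel

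A common nonlinear choice is $K(\mu,\mu')=\exp(-\|\mu-\mu'\|^2/2)$ (Christmann and Steinwart, 2010). Let $\Phi$ be its feature map. Define $R(w)$, $T$ and $\mathcal L$ using $\phi=\Phi(\mu_x)$.

**Theorem 13 (Gaussian kernel on embeddings).** For this kernel, the lower bounds of Theorems 9 and 11 hold for all $N\ge2$. The upper bounds hold whenever also $N\ge2\log n$.

The estimator is RSR applied to two unbiased estimates of a truncated power series for $\Phi(\mu_x)$.

## 10 Conclusion

We determined the minimax excess risk of kernel distribution regression against RKHS balls and under source conditions with $c\le1$. Misspecification adds two terms to the rate, both from learning the law of the unobserved inputs, and one of them sets the optimal bag size when $bc<1$. Our lower bounds are worst-case over distributions with an upper bound on their eigenvalues. We leave open the Gaussian kernel with $N<2\log n$, and adaptation without logarithmic loss or with $f_*\neq f_{\mathcal H}$.

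## Appendix A. Proof of Theorem 5

Write $\xi=p-\phi=(\xi'+\xi'')/2$, and note that $q=(\xi'-\xi'')/2$. Given $(x,y)$, both vectors are centered, with fourth moments at most $v^2$ and second moments at most $v$. Moreover, for every fixed $w$,
$$\mathbb E[\langle w,\xi\rangle^2\mid x,y]=\mathbb E[\langle w,q\rangle^2\mid x,y].\tag{4}$$

**Proof of Lemma 6.** Let $\|w\|\le B$ and $u=w-w_0$. Since $G\succeq\frac\kappa2I$,
$$\langle w,q\rangle^2-\langle w_0,q\rangle^2\le2B\|q\|^2\|u\|\le\tfrac12\|u\|_G^2+4B^2\|q\|^4/\kappa .$$
For every real $a$,
$$(y-\langle w,p\rangle)^2\ge2a(y-\langle w,p\rangle)-a^2\ge2a(y-\langle w_0,p\rangle)-a^2-\tfrac12\|u\|_G^2-2a^2\|p\|^2_{G^{-1}}.$$
Hence, pointwise and for every $a$,
$$D\ge2a(y-\langle w_0,p\rangle)-a^2-\langle w_0,q\rangle^2-2a^2\|p\|_{G^{-1}}^2-4B^2\|q\|^4/\kappa.\tag{5}$$

Condition on $(x,y)$. Put $e=y-\langle w_0,\phi\rangle$, $\zeta=\langle w_0,\xi\rangle$ and $h=\|\phi\|^2_{G^{-1}}$. Let $e_A$ be the projection of $e$ onto $[-A,A]$.

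If $h\le1$, take $a=e_A-\zeta$. Then
$$\mathbb E[2a(e-\zeta)-a^2]=2e_Ae-e_A^2+\mathbb E\zeta^2\ge e_A^2+\mathbb E\zeta^2 .$$
By (4), the last term cancels $\mathbb E\langle w_0,q\rangle^2$ in (5). Also $a^2\le2(A^2+B^2\|\xi\|^2)$ and $\|p\|^2_{G^{-1}}\le2h+4\|\xi\|^2/\kappa$, so
$$\mathbb E\,a^2\|p\|^2_{G^{-1}}\le(A^2+vB^2)(4h+8v/\kappa).$$
If $h>1$, take $a=0$, which gives $\mathbb ED\ge-vB^2-4v^2B^2/\kappa$. In both cases,
$$e_A^2\le\mathbb ED+(A^2+vB^2)\big(8\min\{1,h\}+20v/\kappa\big).$$
Finally,
$$\min\{1,h\}\le2\min\{1,\|p\|^2_{G^{-1}}\}+4\|\xi\|^2/\kappa\le3\log(1+\|p\|_{G^{-1}}^2)+4\|\xi\|^2/\kappa .$$
Taking expectations proves the lemma. ∎

**Proof of Lemma 7.** Write $d(G)=\log\det(G/\kappa)$. The $t$-th summand equals $d(G_{t-1}+p_t\otimes p_t)-d(G_{t-1})$. For $t<t_1$ we have $G_t\succeq\frac\kappa2I$, and therefore
$$d(G_{t-1}+p_t\otimes p_t)=d(G_t+q_t\otimes q_t)\le d(G_t)+2\|q_t\|^2/\kappa .$$
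The sum telescopes, starting from $d(G_{t_0-1})=0$. For the last term, use $G_{t_1-1}+p_{t_1}\otimes p_{t_1}\preceq\kappa I+\sum_{t=t_0}^{t_1}p_t\otimes p_t$. ∎

**Proof of Lemma 8.** Condition on the past at the start $t_0$ of an epoch. With sums over $t_0\le i\le t$, define
$$\Sigma_t=\tfrac\kappa4I+\sum_i\phi_i\otimes\phi_i,\qquad S_t=\sum_i\phi_i\otimes\xi_i,\qquad W_t=\sum_i\xi_i'\otimes\xi_i'',$$
and let $Q_t=\|\Sigma_t^{-1/2}S_t\|_{\rm HS}^2$. For a unit vector $u$, completing the square gives
$$\langle u,G_tu\rangle=\tfrac{3\kappa}4+\|u\|_{\Sigma_t}^2+2\langle u,S_tu\rangle+\langle u,W_tu\rangle\ge\tfrac{3\kappa}4-Q_t-\|W_t\|_{\rm HS}.$$
So a reset at the end $t_1$ of the epoch implies $Q_{t_1}+\|W_{t_1}\|_{\rm HS}>\kappa/4$.

We bound $Q_t$ by a self-normalization argument in the style of Lai and Wei (1982). Since $\xi_t$ is conditionally centered and $\Sigma_t\succeq\Sigma_{t-1}$,
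$$\mathbb E[Q_t\mid\text{past},x_t,y_t]\le Q_{t-1}+v\|\phi_t\|^2_{\Sigma_t^{-1}}.$$
The inequality $h/(1+h)\le\log(1+h)$ gives
$$\|\phi_t\|^2_{\Sigma_t^{-1}}\le\log\det(4\Sigma_t/\kappa)-\log\det(4\Sigma_{t-1}/\kappa).$$
The time $t_1\le n$ is a stopping time. Optional stopping and Jensen's inequality yield
$$\mathbb EQ_{t_1}\le v\,\mathbb E\log\det\Big(I+\frac4\kappa\sum_{t=t_0}^n\phi_t\otimes\phi_t\Big)\le v\Gamma(\lambda/4)\le4v\Gamma(\lambda).$$
The process $W_t$ is a martingale, so $\mathbb E\|W_{t_1}\|_{\rm HS}^2\le nv^2$. By Markov's inequality and (3), the epoch ends in a reset with conditional probability at most
$$4v\big(4\Gamma(\lambda)+\sqrt n\big)/\kappa\le1/2 .$$
The number $M$ of epochs thus satisfies $\mathbb P(M>j)\le2^{-j}$, and $\mathbb EM\le2$. ∎

**Proof of Theorem 5.** Within an epoch, let $F_t(w)=\kappa\|w\|^2+\sum_{i=t_0}^t\ell_i(w)$, and let $V_t$ be its infimum over the ball. Then $V_{t_0-1}=0$. First-order optimality of $w_t$ gives
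$$F_{t-1}(w)\ge V_{t-1}+\|w-w_t\|^2_{G_{t-1}}\qquad\text{for }\|w\|\le B .$$
Hence $V_t-V_{t-1}\ge D_t$, where $D_t$ is the quantity in Lemma 6 for $(G_{t-1},w_t,\ell_t)$. Summing over all epochs gives, for any $\|w\|\le B$,
$$\mathbb E\sum_{t=1}^nD_t\le\mathbb E\Big[M\kappa\|w\|^2+\sum_{t=1}^n\ell_t(w)\Big]\le2\kappa\|w\|^2+nR(w).$$

The event that an epoch starts at $t_0$ is independent of bags $t_0,\dots,n$. Also $\mathbb E\,p\otimes p=T+\mathbb E\,\xi\otimes\xi$, so Jensen's inequality gives
$$\mathbb E\log\det\Big(I+\frac1\kappa\sum_{t=t_0}^np_t\otimes p_t\Big)\le\Gamma(\lambda)+\frac v\lambda .$$
By Lemmas 7 and 8, the expected sum of the logarithmic terms over all rounds is at most $2\Gamma(\lambda)+4v/\lambda$.

Apply Lemma 6 conditionally on the past in each round, sum, and divide by $n$. Since $w_t$ is independent of bag $t$, the left side becomes that of the theorem. The remainder is at most $(A^2+vB^2)(48\Gamma(\lambda)+148v/\lambda)/n$. The last claim follows from $(y-\operatorname{clip}z)^2\le\min\{(y-z)^2,4\}$. ∎

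## Appendix B. Proof of Theorems 9 and 11

### B.1 A common lower bound

**Proposition 14.** Suppose Assumption 2 holds, and use either the set kernel or the Gaussian kernel on embeddings. Let $B\ge1$ and $0<\lambda\le B^{-2}$ satisfy
$$n\lambda B^2\le\Big(1+\frac{B^2}N\Big)\Big(\lambda^{-1/b}+\frac1{N\lambda}\Big).\tag{6}$$
For every estimator there is a $\rho$ satisfying Assumption 1 such that $f_*$ has RKHS norm at most $B$, $\|f_*\|_{L_2}^2\le\lambda B^2$, and $\mathbb E\|\hat f-f_*\|_{L_2}^2\gtrsim\lambda B^2$.

*Proof.* Set
$$J=\lfloor\lambda^{-1/b}\rfloor,\quad r^2=\frac{(3J)^{1-b}}{32},\quad\eta=\frac{3^{1-b}}{256},\quad\tau^2=\eta\lambda,\quad\theta=\frac{B\tau}9 .$$
Then $\tau^2\le r^2/J$ and $\theta\le1/100$. Take points $u_+,u_-,u_1,\dots,u_J$ from Assumption 2. For $|a|\le2\tau$, define
$$x_a=\tfrac{1+a}2\delta_{u_+}+\tfrac{1-a}2\delta_{u_-},\qquad x_{a,j}=(1-r)x_a+r\delta_{u_j}.$$
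All their embeddings lie within $4r$ of $\mu_0:=\mu_{x_0}$. Every instance below has labels in $\{\pm1\}$, at most $3J$ possible inputs, and $|f_*|\le2\theta$ on its support. In particular, $\|f_*\|_{L_2}^2\le\lambda B^2$.

*Eigenvalues.* For both kernels, the feature map $\Phi$ is 1-Lipschitz and bounded by one. Thus $\sigma_1\le1$, and the compression of $T$ to $\Phi(\mu_0)^\perp$ has trace at most $16r^2$. By interlacing, for $2\le i\le3J$,
$$\sigma_i\le\frac{16r^2}{i-1}\le\frac{(3J)^{1-b}}i\le i^{-b}.$$
The remaining eigenvalues vanish, so Assumption 1 holds.

*Norms.* Let $\omega(x)=1$ for the set kernel and $\omega(x)=\exp(-\|\mu_x-\mu_0\|^2/2)$ for the Gaussian kernel. On our inputs $\omega\in[1/2,1]$. It is 1-Lipschitz in $\mu_x$, and $\omega(x_\tau)=\omega(x_{-\tau})$.

If $w\in\mathcal H$ is orthogonal to $\mu_0$, then $\omega(x)\langle w,\mu_x\rangle$ has RKHS norm at most $\|w\|$. In the Gaussian case this follows from the degree-one term in
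$$K(\mu_x,\mu_{x'})=\omega(x)\omega(x')\sum_{i\ge0}\frac{\langle\mu_x-\mu_0,\mu_{x'}-\mu_0\rangle^i}{i!}.$$
Let $|\alpha|\le2\theta/\tau$ and $|\beta_j|\le\theta$. By Assumption 2, there is $w\in\mathcal H$ with $w(u_\pm)=\pm\alpha/(1-r)$ and $w(u_j)=\beta_j/r$ such that
$$\|w\|^2\le16\alpha^2+2J\theta^2/r^2\le66\,\theta^2/\tau^2\le B^2 .$$
This $w$ is orthogonal to $\mu_0$. Hence the values $f(x_{a,j})=(\alpha a+\beta_j)\omega$ are realized with norm at most $B$. Taking $w(u_\pm)=\pm\alpha$ instead realizes $f(x_a)=\alpha a\omega$.

*Testing.* We use Assouad's method (Tsybakov, 2009). For mass functions, let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is subadditive over products, does not increase under marginalization, and satisfies
$$\mathrm{TV}^2\le H^2\le\sum\frac{(P-Q)^2}{P+Q}\le2H^2 .$$
Two signs with means $a,a'\in[-\frac12,\frac12]$ have $H^2\le(a-a')^2$. So if $P_a$ is the law of a bag from $x_a$, then $H^2(P_a,P_{a'})\le N(a-a')^2$. The same bound holds for bags from $x_{a,j}$ and $x_{a',j}$.

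Each family below is indexed by $\epsilon\in\{\pm1\}^d$, with $d=1$ or $d=J$, and has two properties.

- Each coordinate $i$ has its own input, of probability at least $1/(4d)$ under every instance. At this input, $f_*$ takes one of two values, determined by $\epsilon_i$ and at least $\theta/2$ apart.
- For neighboring $\epsilon$, the laws of one labeled bag satisfy $nH^2\le1/4$.

Under a uniform prior on $\epsilon$, any estimator then errs by at least $\theta/4$ at each such input with probability at least $1/4$. Its risk is at least $\theta^2/256\gtrsim\lambda B^2$.

One of the four products on the right of (6) is at least $n\lambda B^2/4$. Since $\lambda^{-1/b}\le2J$, one of the following cases applies.

*Case 1: $n\lambda B^2\le8J$.* Draw $j$ uniformly from $[J]$, let $x=x_{0,j}$, and let $f_*=\theta\epsilon_j\omega$. Even if $j$ is revealed, $nH^2\le4n\theta^2/J\le\eta$.

*Case 2: $nN\lambda^2B^2\le4$.* Let $x=x_a$ with $a=\pm\tau$ equally likely, and let $f_*=\epsilon\theta(a/\tau)\omega$. The separating input is $x_\tau$. With $\theta'=\theta\omega(x_\tau)$, a labeled bag has mass function
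$$\tfrac14(P_\tau+P_{-\tau})+\tfrac14\epsilon y\theta'(P_\tau-P_{-\tau}).\tag{7}$$
Therefore $nH^2\le2n\theta^2H^2(P_\tau,P_{-\tau})\le8nN\theta^2\tau^2\le\eta^2$.

*Case 3: $nN\lambda\le8J$.* Draw $j\in[J]$ and $s\in\{\pm1\}$ uniformly and independently. Let $x=x_{a,j}$ with $a=\tau(\epsilon_j+s)$, and let
$$f_*=\theta(a/\tau-\epsilon_j)\omega=\theta s\omega .$$
The input $x_{0,j}$ has probability $1/(2J)$ under every instance, and $f_*=-\theta\epsilon_j\omega$ there. Reveal $(j,s)$. Flipping $\epsilon_j$ changes $a$ by $2\tau$ and the label mean by at most $2\theta\tau$. Thus
$$nH^2\le n(4N\tau^2+4\theta^2\tau^2)/J\le64\eta\le1/4 .$$

*Case 4: $nN^2\lambda^2\le4$.* The first instance is that of Case 2 with $\epsilon=1$. In the second, $a$ equals $-\tau,0,\tau$ with probabilities $\frac14,\frac12,\frac14$, and $f_*=2\theta(a/\tau)\omega$. The two values at $x_\tau$ differ by $\theta'\ge\theta/2$. The second mass function is
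$$\tfrac18(P_\tau+P_{-\tau})+\tfrac14P_0+\tfrac14y\theta'(P_\tau-P_{-\tau})\ \ge\ \tfrac14P_0 .$$
Its label-dependent part is exactly that of (7). With $\bar P=(P_\tau+P_{-\tau})/2$,
$$H^2\le\frac12\sum\frac{(\bar P-P_0)^2}{P_0}=\frac{(1+\tau^2)^N+(1-\tau^2)^N-2}4\le\frac{\cosh(N\tau^2)-1}2\le\frac{N^2\tau^4}2 ,$$
where we used $N\tau^2\le2\eta\le1$. Hence $nH^2\le2\eta^2$. ∎

### B.2 Proof of Theorem 9

Let $\lambda_B$ be the unique positive value at which (6) is an equality. Solving for each term of the second factor gives
$$\lambda_BB^2\asymp B^{\frac2{b+1}}(\nu/n)^{\frac b{b+1}}+B\sqrt{\nu/(nN)}.$$
The defining equation also gives
$$n\lambda_B\ge\frac1N\Big(\lambda_B^{-1/b}+\frac1{N\lambda_B}\Big),\qquad\text{and hence}\qquad n\lambda_B\ge\frac{\sqrt n}N.\tag{8}$$
By (1) and (8), $\lambda=C_1\lambda_B$ satisfies (3) for a sufficiently large constant $C_1$. Theorem 5 with $A=2$ bounds the excess risk by $O(\lambda_BB^2)$. The excess risk is also at most $4$.

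For the lower bound, apply Proposition 14 with $\lambda=\min\{\lambda_B,B^{-2}\}$. In those instances $f_*$ lies in the ball, so the excess risk equals $\|\hat f-f_*\|_{L_2}^2$. ∎

### B.3 Proof of Theorem 11

Let
$$\lambda_*=\max\Big\{n^{-\frac b{bc+1}},\ (nN)^{-\frac1{c+1}},\ (nN)^{-\frac b{b+1}},\ (nN^2)^{-\frac12}\Big\},\qquad B_*^2=\lambda_*^{c-1}.$$
Then $\lambda_*\le1\le B_*$ and $\lambda_*B_*^2=\lambda_*^c\asymp\varepsilon_{n,N}$. At $(\lambda_*,B_*)$, each of the four products on the right of (6) is at most $n\lambda_*^c$, and one of them equals it. Hence $\lambda_*\le\lambda_{B_*}\le4\lambda_*$.

*Upper bound.* Let $w=\mathcal I^*(\mathcal L+\lambda_*)^{-1}f_{\mathcal H}$. By the spectral theorem,
$$\|\mathcal Iw-f_{\mathcal H}\|_{L_2}^2+\lambda_*\|w\|^2\le\sup_{t\ge0}\frac{\lambda_*t^c}{t+\lambda_*}\le\lambda_*^c .$$
So $\|w\|\le B_*$ and $R(w)-R(f_{\mathcal H})\le\lambda_*^c$. Now apply the upper bound of Theorem 9 with radius $B_*$.

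*Lower bound.* Apply Proposition 14 at $(\lambda_*,B_*)$. Let $f_j$ be the coefficients of $f_*$ along the eigenfunctions of $\mathcal L$ with positive eigenvalues. By Hölder's inequality,
$$\sum_j\sigma_j^{-c}f_j^2\le\Big(\sum_jf_j^2/\sigma_j\Big)^c\Big(\sum_jf_j^2\Big)^{1-c}\le B_*^{2c}(\lambda_*B_*^2)^{1-c}=1 .$$
Thus those instances satisfy Assumption 10.

*Bag size.* Term (b2) is at most (b1) exactly when $N\ge n^{(b-1)/(bc+1)}$. Term (b3) is at most (b1) exactly when $N\ge n^{(b-bc)/(bc+1)}$. The threshold for (b4) is the geometric mean of these two. ∎

## Appendix C. Proof of Theorem 12

We may assume that $n$ is large, since the risk is bounded. Condition on the training stage, and fix a candidate $w$ with parameters $B$ and $A$. Until the final paragraph, all constants are universal. Put
$$z=\langle w,\phi\rangle,\quad e=y-z,\quad\zeta=\langle w,\xi\rangle,\quad\chi=\langle w,q\rangle,\quad U=\Lambda(w)-(y-f_*)^2,$$
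and let $\Delta(w)=\mathbb EU$. We have $|U|\le2A^2$ and $vB^2\le A^2$. By Hoeffding's inequality, the event $\mathcal B=\{\max(|\zeta|,|\chi|)>A/8\}$ satisfies
$$\mathbb P(\mathcal B\mid x,y)\le4\exp\big(-mA^2/(64B^2)\big)\le4n^{-5}.$$

*Upper bound on the mean.* Given $(x,y)$, concavity gives $\mathbb E\min\{(e-\zeta)^2,A^2\}\le\min\{e^2,A^2\}+\mathbb E\zeta^2$. Cauchy–Schwarz and (4) give $\mathbb E\min\{\chi^2,A^2\}\ge\mathbb E\zeta^2-CA^2/n$. Therefore
$$\Delta(w)\le\mathbb E\min\{e^2,A^2\}-R(f_*)+CA^2/n.\tag{9}$$

*Lower bound on the mean, and the variance.* Define $\Psi=(z-f_*)^2$ if $|z|\le A/2$, and $\Psi=A^2/64$ otherwise. Then $(\operatorname{clip}z-f_*)^2\le\Psi$. We claim that
$$\mathbb E\Psi\le\Delta(w)+CA^2/n,\qquad\mathbb EU^2\le CA^2\big(\mathbb E\Psi+B^2/N+A^2/n\big).\tag{10}$$

Suppose first that $|z|\le A/2$. Outside $\mathcal B$, neither truncation is active, so $U$ equals
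$$\ell(w)-(y-f_*)^2=e^2-(y-f_*)^2-2e\zeta+\zeta^2-\chi^2 .$$
Given $x$, this expression has mean $\Psi$ and second moment at most $CA^2(\Psi+vB^2)\le CA^4$. By Cauchy–Schwarz, its mean differs from that of $U$ by at most $CA^2/n$. The event $\mathcal B$ contributes at most $CA^4/n$ to $\mathbb E[U^2\mid x]$.

Suppose next that $|z|>A/2$. Outside $\mathcal B$, we have $U\ge A^2/16-A^2/64-4\ge\Psi$. Moreover $U^2\le256A^2\Psi$ always. The two cases prove (10).

*Selection.* Let $\hat U(w)$ be the validation mean of $U$. Apply Bernstein's inequality, (10), and a union bound over the candidates. For sufficiently large $C_0$, with probability at least $1-1/n$, every candidate satisfies
$$|\hat U(w)-\Delta(w)|\le\tfrac12\Delta(w)+\operatorname{pen}(w).$$
The validation mean of $\Lambda(w)$ differs from $\hat U(w)$ by a quantity that does not depend on $w$. So the selected candidate $\tilde w$ satisfies, for every candidate $w$,
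$$\tfrac12\Delta(\tilde w)+\operatorname{pen}(\tilde w)\le\tfrac32\Delta(w)+3\operatorname{pen}(w).$$
By (10), the excess risk of the clipped predictor of $\tilde w$ is at most $\Delta(\tilde w)+2\operatorname{pen}(\tilde w)$. It is therefore at most $3\Delta(w)+6\operatorname{pen}(w)$, which is nonnegative by (10). The exceptional event adds at most $4/n$ in expectation.

Finally, $n^{-b}\le\lambda_*\le n^{-1/2}$. For large $n$, the grid thus contains a pair with $B\in[B_*,2B_*]$ and $\lambda\in[C_1\lambda_B,2C_1\lambda_B]$. For this pair, $\lambda_BB^2\lesssim\lambda_*^c$ and $A^2\lesssim\nu\log n$. Theorem 5 at level $A$, together with (9), gives $\mathbb E\Delta(w)\lesssim\lambda_*^c\log n$. Both $\nu/n$ and $B\sqrt{\nu/(nN)}$ are $O(\lambda_BB^2)$, so $\operatorname{pen}(w)\lesssim\lambda_*^c\log^2n$. ∎

## Appendix D. Proof of Theorem 13

Proposition 14 already covers the Gaussian kernel, and Appendix B.3 uses only the Hilbert-space structure. It remains to prove the upper bound of Theorem 9. We may assume $\lambda_BB^2\le1$.

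In the space $\bigoplus_{j\ge0}\mathcal H^{\otimes j}$, a feature map for $K$ is
$$\Phi(\mu)=\sum_{i,j\ge0}a_{ij}\langle\mu,\mu\rangle^i\mu^{\otimes j},\qquad a_{ij}=\frac{(-1/2)^i}{i!\sqrt{j!}}.$$
The $(i,j)$ term is a multilinear map of degree $d=2i+j$ and norm at most $|a_{ij}|$, evaluated at $(\mu,\dots,\mu)$. Let $\Phi_m$ be the sum of the terms with $d\le m$. Since $\sum_{i,j}|a_{ij}|e^{2i+j}<\infty$ and $N\ge2\log n$,
$$\gamma:=\sup_{\|\mu\|\le1}\|\Phi(\mu)-\Phi_m(\mu)\|\le Ce^{-m}\le\frac C{\sqrt{nN}}.$$

For each term with $1\le d\le m$, split a half-bag into $d$ disjoint blocks of size $\lfloor m/d\rfloor$. Substitute their empirical embeddings for the $d$ arguments. The result is unbiased for that term. Replacing one argument at a time, and using the moment bound in the proof of Lemma 3, shows that its error has $L_4$ norm at most $2|a_{ij}|d^{3/2}/\sqrt m$. These bounds are summable. The two half-bags therefore give replicates of $\Phi_m(\mu_x)$ that satisfy (2) with $v=O(1/N)$.

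Run RSR with these replicates, and predict with $\operatorname{clip}\langle\hat w,\Phi_m(\mu_x)\rangle$. We have
$$\Phi_m\otimes\Phi_m\preceq2\,\Phi\otimes\Phi+2(\Phi-\Phi_m)\otimes(\Phi-\Phi_m).$$
So the log-determinant for the truncated features is at most
$$2\Gamma(\lambda)+2\gamma^2/\lambda\lesssim\lambda^{-1/b}+1/(N\lambda).$$
By (8), condition (3) holds at $\lambda=C_1\lambda_B$ for sufficiently large $C_1$. Theorem 5 gives excess risk $O(\lambda_BB^2)$ against every predictor $\langle w,\Phi_m\rangle$ with $\|w\|\le B$.

The best $w$ in the ball for the original features has $R(w)\le R(0)\le1$. Replacing $\Phi$ by $\Phi_m$ increases its risk by at most $2B\gamma+B^2\gamma^2$. Since $B\gamma\lesssim B/\sqrt{nN}\lesssim\lambda_BB^2\le1$, this increase is also $O(\lambda_BB^2)$. ∎
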